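# Certified Stall Detection for Convex Problems, with Application to Interior Point Methods

Claude

*Autonomous unpublished manuscript*

*Optimization runs are often stopped after a prescribed number of iterations without progress, although such a stall may say nothing about the remaining objective error. This work determines how many unsuccessful iterations are needed to prove that the error is small. The objective is convex, has $p$ degrees of freedom, and is $\sigma$-reversible at the current iterate: a fraction $1/\sigma$ of any descent step that gains at most $\varepsilon$ along its length can be taken backwards at a loss of at most $\varepsilon$. A test made of $p$ line searches and $O(p\log(p\sigma+1))$ evaluations either gains $\varepsilon/4$ or proves that at most $\varepsilon$ is left. These counts are independent of scaling and conditioning, and no Hessian or bounding region is required. For large $p$ and $\sigma\ge24$, no deterministic method improves the iteration count by more than a constant factor. Logarithmic barrier functions of convex polynomial programs of degree $D$ qualify with $\sigma=48D^2$ when $\varepsilon$ is at most $1/32$ of the barrier parameter. For unconstrained convex polynomials, a fraction $1-\delta$ of the attainable improvement is collected in $O(p^2D\log D+p\log(1/\delta))$ exact evaluations, whatever the coefficients and the starting point.*

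*Keywords: convergence depth control, termination criteria, interior point methods, convex optimization, oracle complexity*

## Introduction

A solver whose objective value has stopped moving must decide whether to continue. Convergence depth control (CDC) was proposed for this decision by Wang et al.[1] and adapted to interior point methods by Chen et al.[2] The latter authors attribute slow convergence to poor scaling, ill-conditioning, and errors in calculation. To guard against premature termination, they declare "no improvement" only after small progress has been recorded more than $\eta$ times, and they take $\eta=10$. Their analysis of this rule concerns whether it is eventually activated. It leaves open how large $\eta$ must be for the declaration to be true.

For Newton iterations, no value of $\eta$ is enough. Consider the convex polynomial

$$f(y,z)=\frac{y^6}{30}-\frac{y^4}{6}+\frac{y^2}{2}+\frac{z^2}{2}. \tag{1}$$

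We show below that Newton's method, with exact Hessians and exact line searches, can take arbitrarily many consecutive steps that each gain less than 30 while the remaining error is arbitrarily large. The iterations spent on a stall therefore have to be chosen for the purpose. The question is how many are needed, and whether their number can be made independent of the three causes of the stall.

Earlier work gives partial answers. A small exact Newton decrement is a certificate for self-concordant functions.[3] On a strictly convex quadratic in $p$ variables, conjugate gradients finish in $p$ exact steps regardless of conditioning.[4] Cutting plane methods treat general convex functions and supply certificates,[5,6] but they need a body that contains a solution, and their cost grows with the logarithm of the variation of the objective on that body. Bounds for quasi-Newton methods[7] and for interior point methods with a gradient oracle[8] depend on a condition number or on the initial preconditioner. For convex polynomials, Nesterov[9] obtained linear rates in degree four by regularized second-order steps. Slot et al.[10] gave the first polynomial-time algorithm for arbitrary degree over polyhedra, with an iteration bound that depends on the bit length of the data.

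In this article, the answer is expressed through $p$ and an affine-invariant measure $\sigma$ of asymmetry at the current iterate. One iteration may examine one line. We prove that, for $\sigma$-reversible convex functions, the number of iterations that a deterministic method needs in order to make progress or to certify a stall is

$$\eta=\Theta\big(p\log(p\sigma)\big) \tag{2}$$

for large $p$ and $\sigma\ge24$ (Theorems 1 and 3). Thus the independence of conditioning known for quadratics extends to a large class of smooth and nonsmooth problems, at the unavoidable price of a logarithmic factor. For convex polynomial programs, this gives a rigorous CDC rule whose $\eta$ depends only on the degrees of freedom and the degree (Theorem 2). For unconstrained convex polynomials, no tolerance has to be supplied in the units of the objective, and the number of real arithmetic operations and root extractions is independent of the data (Theorem 4).

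Several ideas are borrowed. The first stage of our test is a polar form of the volume approximation of Betke and Henk,[11] and the second is the center of gravity method.[12,13] Symmetry has long served as a complexity measure for convex sets.[3,14] The lower bound uses a resisting oracle,[5] a masking term related to the wall function of Bubeck et al.,[15] and the constraint freezing of Lovett and Meka.[16] Theorem 4 uses Megiddo's parametric search.[17]

The second section fixes the barrier problem and the information available to the solver. The third section describes the test and proves the theorems. The fourth section contains examples, and the last section concludes.

## Interior Point Methods

### Barrier problem

We work in the space of the $p$ degrees of freedom that remain after linear equality constraints have been eliminated:

$$\min_{x\in R^p} f(x)\quad\text{s.t.}\quad c_i(x)\ge0,\quad i=1,\dots,m. \tag{3}$$

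Here $f$ and the $-c_i$ are convex, and bounds on the original variables are among the $c_i$. For $\mu>0$, the barrier function is

$$\varphi_\mu(x)=f(x)-\mu\sum_{i=1}^m\ln c_i(x). \tag{4}$$

The test is stated for any convex function $\varphi$ that is finite exactly on an open set $\Omega\subseteq R^p$. At the current iterate $x\in\Omega$, the remaining improvement is $\Delta=\varphi(x)-\inf\varphi$, and $\varepsilon>0$ is the tolerance.

### Evaluations and line searches

An *evaluation with error $\nu$* at $z\in\Omega$ returns a number $v(z)$ and a vector $g(z)$ such that

$$v(z)\ge\varphi(z)-\nu,\qquad \varphi(z')\ge v(z)+g(z)^T(z'-z)\quad\text{for all }z'. \tag{5}$$

In particular, $v(z)\le\varphi(z)$. For example, subgradients of any convex approximation within $\nu/2$ of $\varphi$ satisfy (5) once its values are lowered by $\nu/2$. The computed gradient may therefore be discontinuous.

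At $z\notin\Omega$, the evaluation returns $v(z)=+\infty$ and a vector with $g(z)^T(z'-z)<0$ for all $z'\in\Omega$. For (4), this vector is $-\nabla c_i(z)$ for any $i$ with $c_i(z)\le0$. In both cases,

$$\varphi(z')<v(z)\quad\Longrightarrow\quad g(z)^T(z'-z)<0. \tag{6}$$

A *line search* along $d\ne0$ returns a multiple $u$ of $d$, of either sign, with

$$v(x\pm u)\le v(x)+2\varepsilon<v(x+2u). \tag{7}$$

Suppose $\nu\le\varepsilon/8$. The first inequality holds for all small multiples of $d$. Unless $\varphi$ is constant on the line, it fails for all large ones. A suitable $u$ is then found among the vectors $\pm2^jd$.

If $\varphi$ is constant on the line, convexity makes it invariant along $d$ throughout $\Omega$. We assume that the line search reports this case.

## Stall Test and Related Properties

### Stall test

Define the *plateau* at $x$ by

$$P_\varepsilon=\{h:\ \varphi(x+h)\le\varphi(x)+\varepsilon,\ \ \varphi(x-h)\le\varphi(x)+\varepsilon\}. \tag{8}$$

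This set is convex and symmetric, and $|\varphi(x+h)-\varphi(x)|\le\varepsilon$ on it. Poor scaling and ill-conditioning can make it arbitrarily long and thin in unknown directions.

For $\sigma\ge1$, we call $\varphi$ *$\sigma$-reversible at $(x,\varepsilon)$* if, for every $h$,

$$\varphi(x)-\varepsilon\le\varphi(x+sh)\le\varphi(x)\ \text{ for all }s\in[0,1]
\quad\Longrightarrow\quad \varphi(x-h/\sigma)\le\varphi(x)+\varepsilon. \tag{9}$$

Every such step $h$ then lies in $\sigma P_\varepsilon$. The property is unchanged by an invertible affine change of variables.

When the solver stalls at $x$, the following test is run.

**Step 1.** For $i=1,\dots,p$, choose $d_i\ne0$ with $y_j^Td_i=0$ for all $j<i$. Obtain $u_i$ by a line search along $d_i$, and set
$$y_i=\frac{g(x+2u_i)}{g(x+2u_i)^Tu_i}.$$

**Step 2.** Set $Q=\{h:|y_i^Th|\le1,\ i=1,\dots,p\}$, $Q_0=3\sigma Q$, and $K=\lceil2.2\,p\ln(24p\sigma)\rceil$.

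**Step 3.** For $k=1,\dots,K$, let $h_k$ be the centroid of $Q_{k-1}$. If $v(x+h_k)\le v(x)-3\varepsilon/8$, return $x+h_k$ to the solver. Otherwise set

$$Q_k=\{h\in Q_{k-1}:\ g(x+h_k)^T(h-h_k)\le0\}. \tag{10}$$

**Step 4.** Declare "no improvement."

If $\varphi$ is invariant along some $d_i$, the earlier $y_j$ vanish on that direction. We then pass to the quotient space and continue with one variable fewer. This only improves the bounds, so the case is not mentioned again.

### Properties of the test

**Assumptions A.**

(A1) The function $\varphi$ is convex with open domain $\Omega$, and $x\in\Omega$.

(A2) Evaluations and line searches are as described above, with $\nu\le\varepsilon/8$. The computations of the test itself are exact.

**Lemma 1.** Suppose Assumptions A hold, and let $I=\operatorname{conv}\{\pm u_1,\dots,\pm u_p\}$. Then Step 1 is well defined, $\varphi\le\varphi(x)+3\varepsilon$ on $x+I$, and

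$$P_\varepsilon\subseteq2Q,\qquad I\subseteq6Q,\qquad \operatorname{vol}Q=p!\operatorname{vol}I. \tag{11}$$

**Proof.** For $h\in P_\varepsilon$, we have $\varphi(x+h)\le v(x)+\nu+\varepsilon<v(x+2u_i)$. By (6),
$$g(x+2u_i)^T(h-2u_i)<0.$$
Taking $h=0$ shows that the denominator of $y_i$ is positive. Hence $y_i^Th<2$ on $P_\varepsilon$, and symmetry gives $P_\varepsilon\subseteq2Q$.

By (5) and (7), $\varphi(x\pm u_i)\le\varphi(x)+3\varepsilon$. Convexity extends this bound to $x+I$ and gives $I\subseteq3P_\varepsilon\subseteq6Q$.

Let $Y$ have rows $y_i^T$ and let $U$ have columns $u_i$. The matrix $YU$ is lower triangular with unit diagonal, so $|\det Y|\,|\det U|=1$. Finally, $\operatorname{vol}Q=2^p/|\det Y|$ and $\operatorname{vol}I=2^p|\det U|/p!$. ■

The volume ratio in (11) is the same for every problem. This is how conditioning disappears from the bounds.

**Lemma 2.** Suppose Assumptions A hold. Let $T\subseteq Q_0$ be convex bodies, with $\varphi\le M<\infty$ on $x+T$. Apply the cuts (10) from $Q_0$. If $k\ge1$ and $k\ge2.2\ln(\operatorname{vol}Q_0/\operatorname{vol}T)$, then $v(x+h_j)\le M$ for some $j\le k$.

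**Proof.** Otherwise, (6) shows that every cut has a nonzero normal and retains $T$. By Grünbaum's theorem,[18] a half-space bounded by a hyperplane through the centroid contains at most a fraction $1-1/e$ of the volume of a convex body. Thus $\operatorname{vol}T\le(1-1/e)^k\operatorname{vol}Q_0$. This is impossible, because $-2.2\ln(1-1/e)>1$. ■

We use three classical inequalities of Chebyshev and Bernstein.[19] Let $r$ be a real polynomial of degree at most $D$ with $|r|\le1$ on $[-1,1]$. Then, for $\tau\ge0$,

$$|r(-1-\tau)|\le\cosh(D\sqrt{2\tau}),\qquad |r'(0)|\le D,\qquad |r^{(k)}(0)|/k!\le3^D. \tag{12}$$

Throughout, $D\ge2$.

**Lemma 3.** The following functions on $R^p$ are $\sigma$-reversible at every $(x,\varepsilon)$:

(a) convex polynomials of degree at most $D$, with $\sigma=2D^2$;

(b) $C^2$ functions with $H\preceq\nabla^2\varphi\preceq\kappa H$ for some fixed positive definite matrix $H$, which need not be known, with $\sigma=5\sqrt\kappa$.

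**Proof.** Let $q(s)=\varphi(x+sh)-\varphi(x)$ take values in $[-\varepsilon,0]$ on $[0,1]$.

In case (a), apply (12) to $1+2q/\varepsilon$ after mapping $[0,1]$ onto $[-1,1]$. This gives $1+2q(-1/\sigma)/\varepsilon\le\cosh\sqrt2<3$.

In case (b), $h^THh/4\le q(0)+q(1)-2q(1/2)\le2\varepsilon$. Hence $q(s)\le q'(0)s+4\kappa\varepsilon s^2$ for all $s$. Taking $s=1/(2\sqrt\kappa)$ gives $q'(0)\ge-4\sqrt\kappa\,\varepsilon$. Therefore $q(-1/\sigma)\le(4/5+4/25)\varepsilon<\varepsilon$. ■

The barrier function of a polynomial program need not be self-concordant. It is nevertheless reversible, with a constant that does not depend on the number of constraints or on the distance to the boundary.

**Lemma 4.** Let $f$ and the $-c_i$ be convex polynomials of degree at most $D$. If $x$ is strictly feasible and $\varepsilon\le\mu/32$, then $\varphi_\mu$ is $48D^2$-reversible at $(x,\varepsilon)$.

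**Proof.** Let $h$ satisfy the premise of (9). Put $x(s)=x+(1+s)h/2$, $q(s)=\varphi_\mu(x(s))$, and $\psi(s)=q(s)-q(0)-sq'(0)$. Convexity gives
$$|q'(0)|\le\varepsilon,\qquad \psi(1)+\psi(-1)\le2\varepsilon,\qquad 0\le\psi\le2\varepsilon\ \text{ on }[-1,1].$$

Let $F(s)\ge0$ be the difference between $f(x(s))$ and its tangent at $s=0$. By concavity, we may write
$$r_i(s)=\frac{c_i(x(s))}{c_i(x(0))}=1-a_is-b_i(s),$$
where $b_i(0)=b_i'(0)=0$ and $b_i\ge0$ on $R$. With $\chi(r)=r-1-\ln r\ge0$, we have, wherever all $r_i$ are positive,

$$\psi(s)=F(s)+\mu\sum_ib_i(s)+\mu\sum_i\chi(r_i(s)). \tag{13}$$

Set $s_0=-1-1/(2D^2)$ and $\theta=\varepsilon/\mu$. The polynomial $F+\mu\sum_i b_i$ takes values in $[0,2\varepsilon]$ on $[-1,1]$. By (12), its value at $s_0$ is at most $(1+\cosh1)\varepsilon<3\varepsilon$. In particular, $\sum_ib_i(s_0)\le3\theta$.

For each $i$, one of $r_i(\pm1)$ lies in $(0,1-|a_i|]$, where $\chi\ge a_i^2/2$. Hence $\sum_ia_i^2\le4\theta$. Since $|s_0|\le9/8$ and $\theta\le1/32$,

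$$\Big(\sum_i(r_i(s_0)-1)^2\Big)^{1/2}\le\tfrac94\sqrt\theta+3\theta\le\sqrt{8\theta}\le\tfrac12 .$$

Thus $x(s_0)$ is strictly feasible. As $\chi(r)\le(r-1)^2$ for $|r-1|\le1/2$, Eq. 13 gives $\psi(s_0)\le11\varepsilon$. It follows that $q(s_0)-q(-1)\le12\varepsilon$.

Now $x(s_0)=x-h/(4D^2)$ and $x(-1)=x$. Shortening this step by a factor of 12 and using convexity proves (9). ■

**Theorem 1.** Suppose Assumptions A hold. The test uses at most

$$\eta=p+\lceil2.2\,p\ln(24p\sigma)\rceil \tag{14}$$

iterations, of which $p$ are line searches and the rest are single evaluations. If it returns a point $z$, then $\varphi(z)\le\varphi(x)-\varepsilon/4$. If it declares "no improvement," then $\varphi>\varphi(x)-\varepsilon$ throughout $x+\sigma P_\varepsilon$. In the latter case, if $\varphi$ is $\sigma$-reversible at $(x,\varepsilon)$, then $\Delta\le\varepsilon$.

**Proof.** A returned point satisfies
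$$\varphi(z)\le v(z)+\nu\le v(x)-\varepsilon/4\le\varphi(x)-\varepsilon/4.$$

Suppose that some $h^*\in\sigma P_\varepsilon$ has $\varphi(x+h^*)\le\varphi(x)-\varepsilon$. Put $T=\frac78h^*+\frac18I$. By Lemma 1,
$$T\subseteq\big(\tfrac74\sigma+\tfrac34\big)Q\subseteq Q_0,\qquad \frac{\operatorname{vol}Q_0}{\operatorname{vol}T}=p!\,(24\sigma)^p\le(24p\sigma)^p.$$
On $x+T$, convexity gives $\varphi\le\varphi(x)-\frac78\varepsilon+\frac38\varepsilon=\varphi(x)-\varepsilon/2$. By Lemma 2, some $k\le K$ has
$$v(x+h_k)\le\varphi(x)-\varepsilon/2\le v(x)-3\varepsilon/8.$$
The test therefore returns a point.

Finally, suppose $\Delta>\varepsilon$. Move from $x$ towards a point with value below $\varphi(x)-\varepsilon$, and stop at the first point $x+h^*$ with value equal to $\varphi(x)-\varepsilon$. Reversibility gives $h^*\in\sigma P_\varepsilon$, so the test does not reach Step 4. ■

**Remark 1.** Scaling affects only the work inside the $p$ line searches. Let $t^*=\sup\{t:td\in P_\varepsilon\}$ be finite. For $u=td$ with $t>0$, the first inequality of (7) holds when $t<t^*$ and fails when $t>3t^*$. Doubling and bisection on the exponent of $t$ therefore find $u$ in $O(\log(2+|\log t^*|))$ evaluations.

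**Remark 2.** Centroids are expensive to compute when $p$ is large. Step 3 may instead use the ellipsoid method,[5] started from $\{h:\sum_i(y_i^Th)^2\le9p\sigma^2\}$. Each cut then costs $O(p^2)$ operations and multiplies the volume by at most $e^{-1/(2p+2)}$. The same proof gives $\eta=O(p^2\log(p\sigma+1))$.

**Theorem 2.** Let $f$ and the $-c_i$ in (3) be convex polynomials of degree at most $D$, and let $f^*$ be the optimal value. At any strictly feasible $x$, apply the test to $\varphi_\mu$ under (A2), with $\varepsilon=\mu/32$ and $\sigma=48D^2$. Within $O(p\log(pD))$ iterations, it either reduces $\varphi_\mu$ by at least $\mu/128$ or declares "no improvement." In the latter case,

$$f(x)-f^*\le(1.4\,m+0.1)\,\mu. \tag{15}$$

**Proof.** By Lemma 4 and Theorem 1, it suffices to deduce (15) from $\Delta\le\mu/32$. Let $z$ be feasible. Concavity gives $c_i((x+z)/2)\ge c_i(x)/2$, so
$$-\Delta\le\varphi_\mu\Big(\frac{x+z}2\Big)-\varphi_\mu(x)\le\frac{f(z)-f(x)}2+m\mu\ln2 .$$
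Thus $f(x)-f(z)\le\mu/16+2m\mu\ln2$. ■

Theorem 2 uses no multipliers and no measure of dual infeasibility. It does not require linear independence of the active gradients, a second-order condition, or proximity to the central path.

### Necessary number of iterations

We now show that the order of (14) cannot be improved, even by methods that receive much more information than the test.

**Assumptions B.**

(B1) The method is deterministic. In each iteration it names one line in $R^p$, which need not pass through $x$.

(B2) The answer is local: two functions that agree on some neighborhood of the line receive the same answer.

Under (B2), one iteration may reveal all values, subgradients, and existing higher derivatives at every point of the line.

**Theorem 3.** There are absolute constants $c>0$ and $p_0$ with the following property. Let $p\ge p_0$, $\sigma\ge24$, and $0<\varepsilon_1\le\varepsilon$. For every method satisfying Assumptions B, there is a piecewise linear convex function $\varphi$ on $R^p$ such that

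(i) $\varphi$ is $\sigma$-reversible at $(x,\varepsilon)$;

(ii) $2\varepsilon\le\Delta\le6\varepsilon$;

(iii) $\varphi\ge\varphi(x)-\varepsilon_1$ on each of the first $\lfloor c\,p\ln(p\sigma)\rfloor$ lines named by the method.

A new piece of the function is usually hidden by choosing its direction orthogonal to all earlier queries. This is possible for only $O(p)$ iterations. We use exact orthogonality within phases, and hide the pieces of later phases under small masking terms.

*Construction.* Take $x=0$ and $n=p-1$, and write points as $(z,t)\in R^n\times R$. The Euclidean norm is denoted by $|\cdot|$. Put $\Lambda=n^{1/10}$ and $q=\lfloor n/20\rfloor$. Divide $N=qS$ iterations into $S$ phases of length $q$, and let $s(k)\in\{0,\dots,S-1\}$ be the phase of iteration $k$. Set

$$\omega_s=\min\{1,\Lambda64^{-s}\},\qquad \lambda_k=(1-n^{-2})^k(1+1/\Lambda)^{-s(k)},\qquad \tau=\varepsilon_1/N. \tag{16}$$

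Start with $z_1=0$. In iteration $k$, with $s=s(k)$, let $E_k\subseteq R^n$ be a two-dimensional subspace containing the $z$-components of the named line. Let $\|\cdot\|_k$ be the norm on $R^n$ with unit ball

$$\operatorname{conv}\Big(\{\zeta:|\zeta|\le\Lambda4^s\}\cup\{\pm8\cdot64^{s(i)}z_i:\ i\le k\}\Big). \tag{17}$$

These norms are nonincreasing in $k$. In the norm $\|\cdot\|_k$, choose an $n^{-2}$-net $V_k$ of the unit circle of $E_k$, with at most $9n^4$ points. For each $e\in V_k$, fix two vectors:

- a vector $w_e$ with $w_e^Te=1$ and $|w_e^Tz|\le\|z\|_k$ for all $z$, so that $|w_e|\le4^{-s}/\Lambda$;
- a vector $\zeta_e$ with $|\zeta_e|\le\Lambda4^s$, such that $e$ is a convex combination of $\zeta_e$ and the points $\pm8\cdot64^{s(i)}z_i$, $i\le k$.

The masking term $\pi_k(z)=\max_{e\in V_k}|w_e^Tz|$ satisfies

$$\pi_k\le\|\cdot\|_k\ \text{ on }R^n,\qquad \pi_k\ge(1-n^{-2})\|\cdot\|_k\ \text{ on }E_k. \tag{18}$$

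Next choose a Euclidean unit vector $u_k$, and set

$$z_{k+1}=z_k+16^{-s}u_k,\qquad \psi_k(z,t)=\omega_s\big(2\,|t-16^su_k^Tz|-t\big)+\pi_k(z). \tag{19}$$

The method receives the answer that belongs to the function
$$\varphi_k=\max_{i\le k}\{\lambda_i\psi_i-(i-1)\tau\}.$$

**Lemma 5.** If $n$ exceeds an absolute constant, then for every $S$ the vectors $u_k$ can be chosen so that the following hold for all $k$, with $r=s(k)$.

(a) If $j\ge k$ and $s(j)=r$, then $u_j\perp E_k$. If $s(j)=s>r$, then $2\omega_s16^s|u_j^Tz|\le\|z\|_k/\Lambda$ for all $z\in E_k$.

(b) $|1-16^ru_k^Tz_{N+1}|\le1/8$.

(c) $\pi_k(z_{N+1})\le64^{-r}/4$.

**Proof.** Suppose that the phases before $s$ have been fixed. We generate phase $s$ at random and show that a suitable outcome has positive probability. Call a phase $r\le s$ *recent* if $s-r\le\log_2n$. For every other earlier phase, $4^{s-r}>n^2$.

*Markers.* Mark the first point $z_i$ of phase $s$. In each recent phase $r<s$, mark the first point and every $\lfloor\Lambda\rfloor$-th point after it. There are $o(n)$ markers, uniformly in $s$. A point $z_k$ of a phase $r<s$ is within distance $\Lambda16^{-r}$ of a marker if $r$ is recent. In every case, it is within distance $n16^{-r}$ of the first point of phase $s$.

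*Random choice.* For $k$ in a phase $r<s$, let
$$X_k=4^{r-s}\,u_k^T\sum_j u_j,$$
where the sum runs over the vectors already chosen in phase $s$. Call $k$ *critical* if $|X_k|\ge1/8$. In iteration $j$, take the orthogonal complement of the following:

- all markers;
- the spaces $E_k$ with $k\le j$, and the vectors $u_k$ with $k<j$, of the current phase;
- the vectors $u_k$ with $k$ critical.

If more than $n/4$ indices are critical, abandon the phase, and regard its remaining vectors as zero in the estimates below. Otherwise, the complement has dimension $d\ge n-3q-n/4-o(n)\ge n/2$. Let $u_j$ be $d^{-1/2}$ times the sum of an orthonormal basis of this complement, taken with independent random signs.

Conditionally on the past, $u_j$ is a symmetrically distributed unit vector. For any unit vector $b$ determined by the past,

$$\mathrm E\,(b^Tu_j)^2\le2/n,\qquad \mathrm E\exp(\theta\,b^Tu_j)\le\exp(\theta^2/n)\quad\text{for all }\theta\in R. \tag{20}$$

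A critical $X_k$ no longer changes, and one step changes any $X_k$ by at most $1/4$. Hence $|X_k|\le3/8$ throughout the phase.

By symmetry and (20), each step increases the expectation of $\sum_kX_k^2$ by at most
$$\frac{2q}{n}\sum_{i\ge1}16^{-i}=\frac{2q}{15n}.$$
Abandonment requires $\sum_kX_k^2>n/256$. By Markov's inequality, its probability is at most $512q^2/(15n^2)<1/10$.

*Further requirements.* For every $j$ in phase $s$, every $k$ with $r=s(k)<s$, and every $e\in V_k$, we require

$$|u_j^T\zeta_e|\le\frac{4^s}{4\Lambda^2},\qquad 8\cdot64^r\,|u_j^Tz_k|\le\frac{4^s}{4\Lambda^2}. \tag{21}$$

For every $k$ with $r=s(k)\le s$ and every $e\in V_k$, we require

$$\Big|\,w_e^T\sum_{j\ge k,\ s(j)=s}u_j\Big|\le\frac{4^{s-2r}}{16}. \tag{22}$$

In (21), $z_k$ may be replaced by its difference from the nearest marker. If $r$ is not recent, (21) and (22) follow from the Cauchy–Schwarz inequality and $4^{s-r}>n^2$.

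If $r$ is recent, each inequality in (21) follows from $|b^Tu_j|\le1/(32\Lambda^3)$, and (22) follows from $|b^T\sum u_j|\le\Lambda/16$. In each case, $b$ is a unit vector determined before the random vectors involved are drawn. By (20) and the exponential Markov inequality, each of these events fails with probability at most $2\exp(-n^{1/5}/4096)$. There are $O(n^6\log n)$ such events.

For large $n$, some outcome is therefore not abandoned and satisfies (21) and (22). Fix it and proceed to the next phase.

*Verification of (a).* The first statement holds by construction. For the second, each $e\in V_k$ is a convex combination of vectors controlled by (21), so $|u_j^Te|\le4^s/(4\Lambda^2)$. The net property gives $|u_j^Tz|\le4^s\|z\|_k/(2\Lambda^2)$ on $E_k$. Multiply this by $2\omega_s16^s\le2\Lambda4^{-s}$.

*Verification of (b).* The vector $u_k$ is orthogonal to the first point of its phase and to the other vectors $u_j$ of that phase. Let $X_k^{(s)}$ be the value of $X_k$ at the end of phase $s$. Then
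$$|16^ru_k^Tz_{N+1}-1|=\Big|\sum_{s>r}4^{r-s}X_k^{(s)}\Big|\le\frac13\cdot\frac38=\frac18 .$$

*Verification of (c).* By (17), $|w_e^Tz_k|\le64^{-r}/8$. By (22),
$$|w_e^T(z_{N+1}-z_k)|\le\sum_{s\ge r}16^{-s}\,\frac{4^{s-2r}}{16}\le\frac{64^{-r}}{12}.$$
Adding the two bounds proves (c). ■

**Proof of Theorem 3.** Take
$$S'=\lfloor\log_{128}(\sigma/24)\rfloor,\qquad S=\lfloor\log_{64}\Lambda\rfloor+S'.$$
For large $n$, we have $N=qS\ge c\,p\ln(p\sigma)$ with an absolute constant $c>0$. Also $\omega_{S-1}\ge64^{-S'}$ and $\lambda_N\ge e^{-2S/\Lambda}\ge2^{-S'-1}$. Hence $\gamma=\lambda_N\omega_{S-1}$ satisfies $\gamma\ge12/\sigma$.

With the vectors of Lemma 5, define

$$\varphi(z,t)=\max\{\varphi_N(z,t),\ \gamma t-6\varepsilon\}. \tag{23}$$

This function is convex and piecewise linear, and $\varphi(0)=0$.

*Consistency and (iii).* Let $z\in E_k$. By Lemma 5(a) and (18),
$$\psi_k(z,t)\ge\omega_{s(k)}(2|t|-t)+(1-n^{-2})\|z\|_k\ge0 .$$
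For $j>k$,
$$\psi_j(z,t)\le\omega_{s(k)}(2|t|-t)+(1+\iota/\Lambda)\|z\|_k,$$
where $\iota=0$ if $s(j)=s(k)$, and $\iota=1$ otherwise. The choice of the weights in (16) now gives $\lambda_j\psi_j\le\lambda_k\psi_k$ at these points. Also $\gamma t\le\lambda_k\psi_k$ there.

On the $k$-th line, every piece added after iteration $k$ therefore lies at least $\tau$ below $\varphi_k$. Thus $\varphi=\varphi_k$ on a neighborhood of that line. By Assumptions B and induction, the method names the same $N$ lines when it is run on $\varphi$. On the $k$-th line, $\varphi\ge-(k-1)\tau\ge-\varepsilon_1$.

*Proof of (ii).* Since $\omega_r\ge64^{-r}$, Lemma 5(b) and (c) give $\psi_k(z_{N+1},1)\le-\omega_{s(k)}/2$. Each $\psi_k$ is positively homogeneous, and $\lambda_k\omega_{s(k)}\ge\gamma$. Hence $\varphi\le-2\varepsilon$ at the point $(4\varepsilon/\gamma)(z_{N+1},1)$. On the other hand, $\varphi\ge\max\{-\lambda_1t,\ \gamma t-6\varepsilon\}\ge-6\varepsilon$ everywhere.

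*Proof of (i).* Let $h=(z,t)$ satisfy $\varphi(h)\le0$. The last lower bound gives $0\le t\le6\varepsilon/\gamma$. By (19),
$$\psi_k(-h)=\psi_k(h)+2\omega_{s(k)}t.$$
Therefore $\varphi(-h)\le2t\le12\varepsilon/\gamma\le\sigma\varepsilon$. Convexity gives $\varphi(-h/\sigma)\le\varepsilon$. ■

Take $\varepsilon_1<\varepsilon/4$. During the iterations in (iii), the method visits no point that gains $\varepsilon/4$, and a declaration that $\Delta\le\varepsilon$ would be false. Together with Theorem 1, this proves (2). Letting $\sigma$ grow also shows that a restriction such as (9) is necessary: for $p\ge p_0$, no deterministic method has a finite $\eta$ that serves all convex functions.

### Collecting a fixed share of the improvement

Chen et al.[2] observed that most of the improvement in a run is made early, and related this to the 80/20 rule. For convex polynomials, a suitable method can guarantee any fixed share of the improvement at a cost known in advance. The difficulty is that the relevant level $\varepsilon\approx\Delta$ is unknown and may be any positive number.

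Let $f$ be a convex polynomial of degree at most $D$ on $R^p$, with exact evaluations. Normalize $x=0$ and $f(0)=0$, and write $f=f_1+\dots+f_D$ in homogeneous parts. Interpolation from $D$ gradients on the line through $d$ gives every $\nabla f_k(d)$, and hence $f_k(d)=\nabla f_k(d)^Td/k$.

A *pass at level $\varepsilon$* is Step 1 with the line search and normal replaced by

$$u_i=d_i\min_{k:\,f_k(d_i)\ne0}\Big(\frac{\varepsilon}{D|f_k(d_i)|}\Big)^{1/k},\qquad y_i=\frac{\nabla f_{k_i}(u_i)}{k_if_{k_i}(u_i)}, \tag{24}$$

where $k_i$ attains the minimum. A direction on which $f$ is constant is factored out within the pass. Since $y_i$ is parallel to $\nabla f_{k_i}(d_i)$, we can choose $d_{i+1}$ so that it depends on $\varepsilon$ only through $k_1,\dots,k_i$. A pass costs at most $pD$ evaluations. Put

$$B=D6^D,\qquad G_0=\frac1{2D^2(1+B)^p},\qquad \Gamma=\frac4{G_0^2},\qquad G(\varepsilon)=\max_i\frac{|f_1(u_i)|}{\varepsilon}.$$

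Call $\varepsilon$ *high* if $G(\varepsilon)<G_0$, and *low* otherwise.

**Lemma 6.** After a pass, $I\subseteq P_\varepsilon\subseteq BQ$ and $\operatorname{vol}Q=p!\operatorname{vol}I$. If $\varepsilon$ is high, then $\Delta\le\varepsilon$. If $\varepsilon$ is low, then $\Delta\ge\varepsilon/\Gamma$.

**Proof.** We have $|f_k(u_i)|\le\varepsilon/D$ for every $k$, with equality for $k=k_i$. Hence $u_i\in P_\varepsilon$. Euler's identity gives $y_i^Tu_i=1$, and the volume identity follows as in Lemma 1.

Since $|f|\le\varepsilon$ on $P_\varepsilon$, (12) gives $|f_k|\le3^D\varepsilon$ there. For $h\in P_\varepsilon$, apply the derivative bound in (12) to $s\mapsto f_k((u_i+sh)/2)$. This yields $|\nabla f_k(u_i)^Th|\le k6^D\varepsilon$, and hence $|y_i^Th|\le B$.

The entries of the unit triangular matrix $YU$ are therefore bounded by $B$. If $h=\sum_i\alpha_iu_i\in P_\varepsilon$, then $|\alpha_j|\le B(1+\sum_{i<j}|\alpha_i|)$, so $\sum_i|\alpha_i|\le(1+B)^p$.

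Suppose $\Delta>\varepsilon$. Lemma 3(a) provides $h\in2D^2P_\varepsilon$ with $f(h)=-\varepsilon$, and convexity gives $f_1(h)\le-\varepsilon$. Thus $\varepsilon\le2D^2(1+B)^pG(\varepsilon)\varepsilon$, and $\varepsilon$ is not high.

Suppose $\varepsilon$ is low. Choose $u=\pm u_i$ with $f_1(u)=-G(\varepsilon)\varepsilon$. For $0\le s\le1$, we have $f(su)\le-sG(\varepsilon)\varepsilon+s^2\varepsilon$. Taking $s=G_0/2$ gives $\Delta\ge\varepsilon/\Gamma$. ■

**Theorem 4.** Let $f$ be a convex polynomial of degree at most $D$ on $R^p$, given through exact values and gradients, and let $0<\delta<1$. From any $x$, a deterministic method using

$$O\big(p^2D\log D+p\log(1/\delta)\big) \tag{25}$$

evaluations either determines that $\inf f=-\infty$ or returns $z$ with

$$f(z)-\inf f\le\delta\,\big(f(x)-\inf f\big). \tag{26}$$

A variant uses a number of evaluations, real arithmetic operations, comparisons, and extractions of roots of order at most $D$ that is polynomial in $p$, $D$, and $\log(1/\delta)$.

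**Proof.** We first locate $\Delta$. Maintain an interval $(a,b)$ in which $a$ is zero or low and $b$ is infinite or high. By Lemma 6, $a/\Gamma\le\Delta\le b$. Start from $(0,\infty)$.

Suppose that $d_1,\dots,d_i$ are the same for all levels in $(a,b)$. The logarithm of the minimum in (24) is a minimum of at most $D$ affine functions of $\ln\varepsilon$ with distinct slopes. Hence $k_i$ changes at no more than $D-1$ computable levels.

Make a complete pass at the median of those levels that lie in $(a,b)$. Replace $a$ by this level if it is low, and replace $b$ by it if it is high. After at most $\lceil\log_2D\rceil$ such passes, $k_i$ is constant on $(a,b)$, and so is $d_{i+1}$.

Once this has been done for $i=1,\dots,p$, we have
$$G(\varepsilon)=\max_i\gamma_i\,\varepsilon^{1/k_i-1}\quad\text{on }(a,b),$$
with known constants $\gamma_i\ge0$. This function is continuous and nonincreasing. Let $\varepsilon^*$ be the supremum of the low levels in $(a,b)$, or $a$ if there are none. It can be computed from the displayed formula. Lemma 6 and the bounds at the endpoints give

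$$\varepsilon^*/\Gamma\le\Delta\le\varepsilon^*. \tag{27}$$

If $\varepsilon^*=\infty$, then $f$ is unbounded below. If $\varepsilon^*=0$, then $x$ is optimal.

Otherwise, make a pass at $\varepsilon^*$ and apply the cuts (10) from $Q_0=2D^2BQ$. For the analysis, choose $h^*$ with $f(h^*)\le-(1-\delta/2)\Delta$. Since $\Delta\le\varepsilon^*$, this step satisfies the premise of (9) at level $\varepsilon^*$. Hence $h^*\in Q_0$ by Lemmas 3(a) and 6.

Put $\beta=\delta/(4\Gamma)$ and $T=(1-\beta)h^*+\beta I\subseteq Q_0$. On $T$, convexity and (27) give
$$f\le-\Delta+\delta\Delta/2+\beta\Delta+\beta\varepsilon^*\le-\Delta+\delta\Delta .$$
By Lemma 2, the best centroid satisfies (26) after
$$\big\lceil2.2\ln\big(p!\,(2D^2B/\beta)^p\big)\big\rceil=O\big(p^2D+p\log(1/\delta)\big)$$
cuts. The $O(p\log D)$ passes cost $O(p^2D\log D)$ evaluations, which proves (25).

For the variant, replace centroids by ellipsoids as in Remark 2. The remaining computations are interpolation, linear algebra, comparisons, and roots of order at most $D$. ■

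With $\delta=0.2$, the method collects 80% of the attainable improvement in $O(p^2D\log D)$ evaluations, although $f$ has $\binom{p+D}{D}$ coefficients of unrestricted size. Theorem 4 is an unconstrained result in real arithmetic. It makes no claim about bit complexity, which is the subject of Slot et al.[10]

## Examples

### A stall of Newton's method

Write (1) as $f(y,z)=F(y)+z^2/2$. Then $F$ is even, $F''(y)=(y^2-1)^2$, and $0<F'<3.1$ on $[1,2]$. We construct an orbit backwards.

Fix $y_+\in(-2,-1)$ and $z_+\ge6$. For $y\in[1,2]$, put $\alpha=(y-y_+)F''(y)/F'(y)$, and consider

$$\alpha z_+^2=(1-\alpha)\,|F'(y_+)|\,(y-y_+). \tag{28}$$

At $y=1$, we have $\alpha=0$ and the left side is smaller. At $y=2$, we have $\alpha>1$ and the left side is larger. Hence (28) has a root $y\in(1,2)$. At this root, $0<\alpha z_+^2<13(1-\alpha)$, so $\alpha<1/2$. Set $z=z_+/(1-\alpha)$.

The Newton direction at $(y,z)$ is $(-F'(y)/F''(y),-z)$, and the step length $\alpha$ leads to $(y_+,z_+)$. Equation 28 says that the directional derivative vanishes there, so the line search is exact. The gain is at most
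$$\alpha z^2+F(2)-F(1)<26+1.1<30 .$$

Since $F$ is even and $z>z_+$, the construction can be repeated any number of times. The error at the last point is at least $z_+^2/2$, and $z_+$ may be as large as we wish. After $f$ is multiplied by a small constant, the progress stays below any given tolerance for any given $\eta$, while the error exceeds any given bound. The stall test cannot be misled in this way, because $f$ is 72-reversible at every point and every level.

### Size of the bound

For a convex quadratically constrained quadratic program, Theorem 2 uses $\sigma=192$. Equation 14 then gives the values in Table 1. They hold for any number of inequality constraints and eliminated variables.

**Table 1. Iteration bound for convex quadratically constrained programs**

| Degrees of freedom $p$ | 2 | 8 | 16 |
|---|---|---|---|
| $\eta$ | 43 | 194 | 411 |

These values of $p$ are those of the three flowsheets of Chen et al.,[2] which have between 3889 and 23,288 variables. The flowsheets themselves have nonlinear equality constraints and are not covered by Theorem 2. They show only that $p$ can be small when the model is large. No numerical experiments are reported here.

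## Conclusions

A run of Newton steps with little progress does not bound the objective error, even for a convex polynomial in two variables. Suitably chosen iterations do. For $\sigma$-reversible convex functions, the count (14) suffices to make progress or to certify the stall, independently of scaling and conditioning and in the presence of small evaluation errors. Its order $p\log(p\sigma)$ is optimal among deterministic methods for large $p$ and $\sigma\ge24$.

For convex polynomial programs, the threshold of progress can be tied to the barrier parameter, and the counter $\eta$ can be set from the degrees of freedom and the degree. For unconstrained convex polynomials, any fixed share of the improvement is obtained at an evaluation cost independent of the data.

The lower bound concerns the general reversible class. Whether the factor $\log p$ can be removed by randomization, or for polynomials of fixed degree, remains open. Infeasible iterates and nonconvex models are also left for future work.

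## Literature Cited

1. Wang KX, Shao ZJ, Zhang ZJ, Chen ZQ, Fang XY, Zhou Z, Chen X, Qian JX. Convergence depth control for process system optimization. *Ind Eng Chem Res*. 2007;46:7729–7738.
2. Chen W, Shao Z, Wang K, Chen X, Biegler LT. Convergence depth control for interior point methods. *AIChE J*. 2010. DOI 10.1002/aic.12225.
3. Nesterov Y, Nemirovskii A. *Interior-Point Polynomial Algorithms in Convex Programming*. Philadelphia: SIAM, 1994.
4. Hestenes MR, Stiefel E. Methods of conjugate gradients for solving linear systems. *J Res Natl Bur Stand*. 1952;49:409–436.
5. Nemirovsky AS, Yudin DB. *Problem Complexity and Method Efficiency in Optimization*. New York: Wiley, 1983.
6. Nemirovski A, Onn S, Rothblum UG. Accuracy certificates for computational problems with convex structure. *Math Oper Res*. 2010;35:52–78.
7. Rodomanov A, Nesterov Y. New results on superlinear convergence of classical quasi-Newton methods. *J Optim Theory Appl*. 2021;188:744–769.
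8. Vladu A. Interior point methods with a gradient oracle. arXiv:2304.04550, 2023.
9. Nesterov Y. Quartic regularity. arXiv:2201.04852, 2022.
10. Slot L, Steurer D, Wiedmer M. Hesse's redemption: efficient convex polynomial programming. arXiv:2511.03440, 2025.
11. Betke U, Henk M. Approximating the volume of convex bodies. *Discrete Comput Geom*. 1993;10:15–21.
12. Levin AY. On an algorithm for the minimization of convex functions. *Soviet Math Dokl*. 1965;6:286–290.
13. Newman DJ. Location of the maximum on unimodal surfaces. *J ACM*. 1965;12:395–398.
14. Belloni A, Freund RM. On the symmetry function of a convex set. *Math Program*. 2008;111:57–93.
15. Bubeck S, Jiang Q, Lee YT, Li Y, Sidford A. Complexity of highly parallel non-smooth convex optimization. In: *Advances in Neural Information Processing Systems 32*, 2019.
16. Lovett S, Meka R. Constructive discrepancy minimization by walking on the edges. *SIAM J Comput*. 2015;44:1573–1582.
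17. Megiddo N. Combinatorial optimization with rational objective functions. *Math Oper Res*. 1979;4:414–424.
18. Grünbaum B. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific J Math*. 1960;10:1257–1261.
19. Borwein P, Erdélyi T. *Polynomials and Polynomial Inequalities*. New York: Springer, 1995.
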